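# Three observations characterize the exponential law under arbitrary random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characterization based tests for censored data usually start from a property of complete samples and correct it by weighting. We prove a characterization for the censored data themselves. From a randomly censored sample of any size $n\ge3$, keep only the three smallest recorded times and their censoring indicators, and discard the scale. The law of what remains determines whether the lifetime is exponential throughout the follow-up period. The censoring distribution is unknown and arbitrary, and no differentiability, moment or ageing condition is needed. We obtain an analogous theorem for any three consecutive failures of a progressively censored sample. The first theorem yields scale-free tests that are valid and consistent at every censoring rate.

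## 1 Introduction

The exponential distribution has many characterizations, and each of them suggests a goodness-of-fit test. Such a test is consistent against all alternatives only if the underlying property singles out the exponential law. Almost all known characterizations concern complete samples.

Lifetime data are seldom complete. An experiment may be stopped at the $r$th failure (Type II censoring), units may be withdrawn at successive failures (progressive censoring), or each unit may be lost at a random time of its own (random censoring).

For random censoring, Cuparić and Milošević (2020) adapted tests based on the characterizations of Puri and Rubin (1970) and Desu (1971) by inverse probability of censoring weights. Since this approach reconstructs the complete-sample property, it restricts the censoring. The censoring survival function must be positive everywhere, and in the Koziol–Green model the conditions hold for censoring rates below one half. The scale must also be specified or estimated. This raises the question of whether the exponential law has a characterization that involves neither the censoring distribution nor the scale.

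Scale-free characterizations from censored samples have been studied mainly for Type II censoring. Let $S_j$ be the total time on test at the $j$th failure. For exponential lifetimes, $(S_1/S_r,\dots,S_{r-1}/S_r)$ is distributed as a vector of uniform order statistics. For complete samples of size at least three, the converse is due to Seshadri, Csörgő and Stephens (1969) and Dufour, Maag and van Eeden (1984). Dufour (1982) conjectured the converse for Type II censored samples. Leslie and van Eeden (1993) proved it when $n-r\le n/3-1$. Xu and Yang (1995) proved it for $r\ge5$, and for smaller $r$ under an ageing assumption. For characterizations from progressively censored samples, see Marohn (2002) and Balakrishnan and Cramer (2014).

In these results the null law is a single explicit distribution. Random censoring poses a different problem. The null law now depends on an unknown function, which need not be smooth. A non-exponential lifetime could conceivably imitate an exponential one by being paired with a *different* censoring distribution.

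Our main result, Theorem 2.1, shows that this never happens, even if only the three smallest observations are seen and their scale is lost. It also gives an explicit identity that detects every alternative. Theorem 2.2 treats progressive and double censoring by a separate argument. Either theorem contains Dufour's statement for all $r\ge3$ as its simplest case.

Our identity compares units in a race. For complete data this idea appears in Yellott's (1977) characterization of the double exponential law by choice probabilities. Proportionality of the failure intensity to the number at risk is the basis of total time on test methods (Barlow and Proschan, 1969). Transform methods for recovering a distribution from invariant statistics are classical (Kagan, Linnik and Rao, 1973, Chapter 13); see Cho, Luo and Xiao (2024) for a related problem on order statistics.

Section 2 states the characterizations and Section 3 derives tests from them. The proofs are collected in the Appendix.

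## 2 Characterizations

### 2.1 Random censoring

Let $X_1',\dots,X_n'$, $n\ge3$, be i.i.d. lifetimes with continuous distribution function $F$, where $F(0)=0$. Let $C_1,\dots,C_n$ be i.i.d. censoring times, independent of the lifetimes, with an arbitrary law $G$ on $(0,\infty]$. Thus $G$ may have atoms, bounded support or mass at infinity. We observe $X_i=\min\{X_i',C_i\}$ and $\delta_i=I\{X_i'\le C_i\}$. Put

$$\bar H(x)=P(X_1>x),\qquad H_1(x)=P(X_1\le x,\ \delta_1=1),\qquad \tau=\sup\{x:\bar H(x)>0\}.$$

We assume throughout that $P(\delta_1=1)>0$. The data carry no information about $F$ beyond $\tau$, so the hypothesis of exponentiality is

$$H_0:\quad F(x)=1-e^{-\lambda x}\ \text{ for } 0\le x<\tau,\ \text{ for some }\lambda>0.$$

Let $X_{(1)}\le X_{(2)}\le X_{(3)}$ be the three smallest observations, with ties broken at random, and let $\delta_{(j)}$ be their indicators. Their scale-free part is

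$$\Pi=\Big(\frac{X_{(1)}}{X_{(3)}},\ \frac{X_{(2)}}{X_{(3)}},\ \delta_{(1)},\ \delta_{(2)},\ \delta_{(3)}\Big).$$

Put $k=n-2$ and fix $b\in(0,1)$. Units $2,\dots,n$ take part in a race in which the time of unit 2 is stretched by the factor $1/b$. The race ends at

$$T=\min\{X_2/b,\ X_3,\dots,X_n\}.$$

Let $\Delta=1$ if the minimum is attained by an uncensored unit, and $\Delta=0$ otherwise. Let $W=I\{X_2/b<\min(X_3,\dots,X_n)\}$. Unit 1 is a spectator, and we record its history up to $T$, in units of $T$:

$$V=\big(\min\{X_1/T,1\},\ \delta_1I\{X_1\le T\}\big).$$

For $a\in(0,1)$, consider the two functions of $V$

$$g_0(a)=I\{X_1>aT\},\qquad g_1(a)=\delta_1I\{X_1\le aT\},$$

and define

$$m_e(a,b)=E\big[\Delta\,(kW-b(1-W))\,g_e(a)\big],\qquad e=0,1.\tag{1}$$

**Theorem 2.1.** *For every $n\ge3$ the following statements are equivalent.*

1. *$H_0$ holds.*
2. *$\Pi$ has the same law as in a sample of size $n$ with exponential lifetimes and some censoring distribution, not necessarily $G$.*
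3. *For every $b\in(0,1)$, conditionally on $\Delta=1$, the indicator $W$ is independent of $V$ and equals one with probability $b/(b+k)$.*
4. *$m_0(a,b)=m_1(a,b)=0$ for almost all $(a,b)\in(0,1)^2$.*

The substance of the theorem is the implication from 4 to 1. If $a$ could range over $(0,\infty)$, the identities would be convolution equations on the multiplicative group, open to Fourier methods. Stopping at the third observation leaves only $a<1$, and such one-sided equations can have nontrivial solutions. The proof uses $m_0$ to produce a signed measure that annihilates the dilations of $\bar H$. It then uses $m_1$ to show that the same measure annihilates the dilations of the failure density, in integrated form. Together these force a sum of squares to vanish.

**Remark 2.1.** Applying the theorem to $X_i^\theta$ gives the same result for Weibull laws. If $\Pi$ is distributed as for Weibull lifetimes of shape $\theta$ under some censoring distribution, then $F$ is Weibull with shape $\theta$ on $[0,\tau)$.

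**Remark 2.2.** The proof uses only the law of $(X_1,\delta_1)$ and the continuity of $H_1$. Hence statements 3 and 4 also characterize a constant cause-specific hazard among arbitrarily dependent competing risks.

**Remark 2.3.** The theorem has no analogue for $n=2$. Without censoring, an exponential variable and its reciprocal give the same law of $X_{(1)}/X_{(2)}$. We do not consider here the two smallest observations of a larger sample.

### 2.2 Progressive censoring

Now let $n$ units with lifetime distribution $F$ be put on test. At the $j$th failure, $R_j\ge0$ randomly chosen survivors are withdrawn, where $j=1,\dots,r$ and $n=r+\sum_jR_j$. Denote the failure times by $Y_1<\dots<Y_r$. Just before $Y_j$ there are $\gamma_j=\sum_{l\ge j}(R_l+1)$ units at risk.

**Theorem 2.2.** *Fix any scheme with $r\ge3$ and any $i\in\{1,\dots,r-2\}$. If $(Y_i/Y_{i+2},\,Y_{i+1}/Y_{i+2})$ has the same law as for standard exponential lifetimes, then $F$ is exponential.*

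Since $i$ is arbitrary, the first failures may be missing, so doubly Type II censored samples are included.

Put $Y_0=0$ and $S_j=\sum_{l\le j}\gamma_l(Y_l-Y_{l-1})$. For exponential lifetimes the summands are i.i.d. exponential (Balakrishnan and Cramer, 2014). The ratios $S_j/S_r$ determine $Y_1/Y_3$ and $Y_2/Y_3$, so we obtain the following.

**Corollary 2.1.** *Under every progressive scheme with $r\ge3$, the vector $(S_1/S_r,\dots,S_{r-1}/S_r)$ is distributed as $r-1$ uniform order statistics if and only if $F$ is exponential.*

## 3 Test statistics and their properties

Tests that avoid inverse censoring weights are already available; see Akritas (1988), Fernández et al. (2020) and Escanciano and de Uña-Álvarez (2026). The tests below are, in addition, exactly scale-free and estimate no parameter. We establish their validity and consistency, and make no claim about their relative power.

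### 3.1 One randomly censored sample

Let $O_i=(X_i,\delta_i)$, $i=1,\dots,N$, be a randomly censored sample. Taking $n=3$ in (1) gives the kernel

$$\xi(O_1,O_2,O_3;a,b,e)=\big(\delta_2I\{X_2<bX_3\}-b\,\delta_3I\{bX_3<X_2\}\big)\,g_e(a).$$

It is bounded by one. We regard it as an element of $\mathbb H=L^2((0,1)^2\times\{0,1\})$.

Let $h$ be its symmetrization and put $h_1(o)=Eh(o,O_2,O_3)$. Let $U_N$ be the $U$-statistic with kernel $h$, and let $\hat h_i$ be the average of $h$ over the triples that contain $O_i$. The test statistic and its multiplier bootstrap version are

$$M_N=N\|U_N\|^2,\qquad M_N^*=\Big\|\frac3{\sqrt N}\sum_{i=1}^N\varepsilon_i(\hat h_i-U_N)\Big\|^2,$$

where the $\varepsilon_i$ are standard normal and independent of each other and of the data. We reject $H_0$ when $M_N$ exceeds the conditional $(1-\alpha)$-quantile of $M_N^*$.

**Theorem 3.1.** *Let $G$ be arbitrary. Under $H_0$,*

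$$M_N\xrightarrow{D}\sum_{j\ge1}\upsilon_j\zeta_j^2,$$

*where the $\zeta_j$ are independent standard normal variables and the $\upsilon_j$, not all zero, are the eigenvalues of the covariance operator of $3h_1(O_1)$. The rejection probability tends to $\alpha$ under $H_0$, and to one whenever $H_0$ fails.*

This covers the Koziol–Green model at every censoring rate, as well as studies with a fixed end of follow-up.

### 3.2 Many short life tests

Theorem 2.1 for general $n$ applies when the scale cannot be estimated consistently at all. Suppose that $N$ independent life tests are run, each on $n\ge3$ units numbered in advance, and that each is stopped at its third recorded time. Test $j$ has its own distributions $F_j$ and $G_j$.

Draw independent uniform variables $b_j$ on $(0,1)$, and compute $\Delta_j$, $W_j$ and $g_{e,j}$ from test $j$ with $b=b_j$. With $\pi(b)=b/(b+k)$, put

$$D_N=\sup_{a,\beta\in(0,1),\ e\in\{0,1\}}\Big|\frac1N\sum_{j=1}^N\Delta_j\big(W_j-\pi(b_j)\big)\,g_{e,j}(a)\,I\{b_j\le\beta\}\Big|.$$

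Let $D_N^*$ be obtained by replacing the $W_j$ with independent Bernoulli$(\pi(b_j))$ variables. Let $p_N$ be the conditional probability, given the data and the $b_j$, that $D_N^*\ge D_N$.

**Theorem 3.2.**

*a) If every $F_j$ is exponential, with arbitrary rates and arbitrary $G_j$, then $P(p_N\le\alpha)\le\alpha$ for all $N$ and $\alpha$.*

*b) Suppose that $F_j(x)=F(x/s_j)$ and $G_j(x)=G(x/s_j)$ with arbitrary $s_j>0$, and that $(F,G)$ violates $H_0$. Then $p_N\to0$ in probability.*

## Appendix – Proofs

### Proof of Theorem 2.1

Since $F$ is continuous, so is $H_1$, and ties that involve an uncensored unit have probability zero. The measure $dH_1$ is concentrated on $(0,\tau)$, where it equals $\bar H\,d\Lambda$ with $\Lambda=-\log(1-F)$. Put

$$Q(x)=\int_0^x\bar H(u)\,du,\qquad \nu(dt)=\bar H(t)^{k-1}\,dH_1(t).$$

Then $H_0$ is equivalent to $H_1=\lambda Q$ for some $\lambda>0$.

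Let $Y=\min(X_3,\dots,X_n)$. The measure $k\nu$ is the law of $Y$ restricted to the event that $Y$ is uncensored. Hence $\nu$ is nonzero and has no atoms, and

$$\nu(t,\infty)\le\bar H(t)^k,\qquad t\ge0.\tag{2}$$

For every bounded measurable $\varphi$,

$$
\begin{aligned}
E[\Delta W\varphi(T)]&=\int\varphi(u/b)\,\bar H(u/b)^k\,dH_1(u),\\
E[\Delta(1-W)\varphi(T)]&=k\int\varphi(t)\,\bar H(bt)\,\nu(dt).
\end{aligned}\tag{3}
$$

**From 1 to 2.** If $\tau=\infty$ there is nothing to prove. If $\tau<\infty$, then $F(\tau)<1$, so $C_1\le\tau$ almost surely. Replacing $F$ by the exponential law then leaves the law of the data unchanged.

**From 2 to 3.** For exponential lifetimes, $dH_1=\lambda\bar H\,dt$. The two expressions in (3) are then $b$ and $k$ times

$$\lambda\int\varphi(t)\bar H(bt)\bar H(t)^k\,dt.$$

Thus, given $\Delta=1$, the indicator $W$ is independent of $T$ and has mean $b/(b+k)$. Unit 1 is independent of the race, so statement 3 holds in every exponential model.

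It remains to see that the law of $\Pi$ determines that of $(\Delta,\Delta W,\Delta V)$. The three smallest observations include at least one from units $3,\dots,n$, and the smallest such observation gives $Y$ and its indicator. If unit 2 is not among the three, then $T=Y$ and $W=0$. If unit 1 is not among them, then $V=(1,0)$ almost surely.

So $(\Delta,\Delta W,\Delta V)$ is almost surely a fixed function of $\Pi$ and the numbers of the three units. By exchangeability, these numbers form a uniformly distributed ordered triple that is independent of $\Pi$.

**From 3 to 4.** This is immediate from (1).

**From 4 to 1.** We proceed in four steps:

1. rewrite the hypothesis as an integral identity;
2. find $\lambda$ and a signed measure $\omega$ that annihilates the dilations of $\bar H$;
3. transfer this property to $H_1$;
4. conclude by positivity.

*Step 1.* Let $A$ denote either $\bar H$ or $H_1$. By (3) and the independence of unit 1, statement 4 says that for almost all $(a,b)$,

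$$\int A(au/b)\,\bar H(u/b)^k\,dH_1(u)=b\int A(at)\,\bar H(bt)\,\nu(dt).$$

Integrate against $db/b$ from $0$ to a point of $(0,1)$, which we again call $b$. On the left, use Tonelli's theorem and substitute $t=u/b$. This gives

$$\int_0^\infty A(at)\,H_1(bt)\,\bar H(t)^k\,\frac{dt}t=\int A(at)\,Q(bt)\,\frac{\nu(dt)}t\tag{4}$$

for almost all $a$ and all $b$.

Both sides are monotone in $a$. The right side is continuous in $a$, because $Q(bt)/t\le b$ and $\nu$ is finite and has no atoms. Therefore (4) holds for all $a,b\in(0,1)$.

*Step 2.* Take $A=\bar H$ in (4) and let $a\downarrow0$. By monotone convergence and (2),

$$\int_0^\infty H_1(bt)\,\bar H(t)^k\,\frac{dt}t\le b.\tag{5}$$

Choose $t_0$ with $\bar H(2t_0)>0$. Restricting the integral to $[t_0,2t_0]$ shows that $H_1(bt_0)=O(b)$. Hence there is a constant $B$ such that

$$H_1(x)\le Bx\quad\text{for all }x>0.\tag{6}$$

The ratio $H_1(x)/x$ need not be known to converge at zero, so we average it. For $j=1,2,\dots$ put

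$$q_j(t)=\frac1j\int_{e^{-j}}^1\frac{H_1(bt)}{bt}\,\frac{db}b,\qquad v_j(t)=\frac1j\int_{e^{-j}}^1\frac{Q(bt)}{bt}\,\frac{db}b.$$

We have $0\le q_j\le B$ and $|q_j(t)-q_j(1)|\le 2B|\log t|/j$. Along a subsequence, therefore, $q_j$ converges pointwise to a constant $\lambda\ge0$. Also $0\le v_j\le1$, and $v_j\to1$ pointwise because $\bar H(0+)=1$.

Dividing (4) and (5) by $b$ and averaging, we obtain

$$\int_0^\infty\bar H(at)\,q_j(t)\,\bar H(t)^k\,dt=\int\bar H(at)\,v_j(t)\,\nu(dt),\qquad \int_0^\infty q_j\,\bar H^k\,dt\le1.$$

By the second relation, the range $t>R$ contributes at most $\bar H(aR)$ to the first integral, uniformly in $j$. Let $j\to\infty$ along the subsequence and then let $R\to\infty$. This gives

$$\lambda\int_0^\infty\bar H(at)\,\bar H(t)^k\,dt=\int\bar H(at)\,\nu(dt),\qquad 0<a<1.\tag{7}$$

The right side is positive, so $\lambda>0$. Letting $a\downarrow0$ and then using (2), we find

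$$\int_0^\infty\bar H^k\,dt<\infty,\qquad\int t\,\nu(dt)<\infty.\tag{8}$$

Define

$$\Gamma=H_1-\lambda Q,\qquad \omega(dt)=\bar H(t)^{k-1}\,d\Gamma(t)=\nu(dt)-\lambda\bar H(t)^k\,dt.$$

Then $\omega$ is a finite signed measure on $(0,\tau)$ without atoms. Put

$$\Phi(s)=\int H_1(su)\,\frac{\omega(du)}u,\qquad\Psi(s)=\int Q(su)\,\frac{\omega(du)}u.$$

By (6) and $Q(x)\le x$, both functions are well defined and continuous. Equation (7) says that $\int\bar H(au)\,\omega(du)=0$ for $0<a<1$. Integrating over $a\in(0,s)$ gives

$$\Psi(s)=0,\qquad0\le s\le1.\tag{9}$$

*Step 3.* We show that $\Phi$ also vanishes on $[0,1]$.

For $0<L<\infty$, let $\Phi_L$ and $\Psi_L$ be defined as $\Phi$ and $\Psi$, with the integration restricted to $(0,L)$. Below, $C$ denotes constants that do not depend on $L$. For all $s>0$,

$$|\Phi_L(s)|\le Cs,\qquad|\Psi_L(s)|\le Cs.\tag{10}$$

In (4) take $A=H_1$, $a=u/L$ and $b=v/L$. Integrate over $(u,v)\in(0,L)^2$ against $\omega(du)\,\omega(dv)/(uv)$. We obtain

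$$\int_0^\infty\Phi_L(t/L)^2\,\bar H(t)^k\,\frac{dt}t=\int\Phi_L(t/L)\,\Psi_L(t/L)\,\frac{\nu(dt)}t.\tag{11}$$

Fubini's theorem applies here. Indeed, with $|\omega|$ in place of $\omega$ the two sides are equal by Tonelli's theorem, and the right side is at most $CL^{-2}\int t\,\nu(dt)<\infty$.

Suppose first that $\tau<\infty$, and take $L=\tau$. Then $\Phi_L=\Phi$ and $\Psi_L=\Psi$. The right side of (11) vanishes by (9), since $\nu$ is concentrated on $(0,\tau)$. As $\bar H>0$ on $(0,\tau)$, it follows that $\Phi=0$ almost everywhere on $(0,1)$.

Suppose now that $\tau=\infty$, and put $J(L)=\int_L^\infty\bar H^k\,dt$. By (2),

$$|\omega|(L,\infty)\le\bar H(L)^k+\lambda J(L),\qquad\int_L^\infty t\,\nu(dt)\le L\bar H(L)^k+J(L).$$

For $s\le1$, equation (9) gives

$$|\Psi_L(s)|=|\Psi_L(s)-\Psi(s)|\le s\,|\omega|(L,\infty).$$

Split the right side of (11) at $t=L$, and use these bounds together with (8) and (10). For $L\ge1$, it is at most

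$$\frac C{L^2}\Big(|\omega|(L,\infty)\int_0^Lt\,\nu(dt)+\int_L^\infty t\,\nu(dt)\Big)\le\frac C{L^2}\big(L\bar H(L)^k+J(L)\big).$$

Since $\bar H$ is non-increasing, the left side of (11) is at least $\bar H(L)^k\int_0^1\Phi_L(s)^2\,ds/s$. Thus

$$\int_0^1\Phi_L(s)^2\,\frac{ds}s\le C\Big(\frac1L+\frac{J(L)}{L^2\bar H(L)^k}\Big).\tag{12}$$

The last fraction has lower limit zero as $L\to\infty$. Otherwise we would have $-(\log J)'(L)=\bar H(L)^k/J(L)\le CL^{-2}$ for almost all large $L$. Then $\log J$ would be bounded below, whereas $J(L)\to0$ by (8).

Since $\Phi_L\to\Phi$ pointwise, (12) and Fatou's lemma give $\Phi=0$ almost everywhere on $(0,1)$. In both cases continuity yields $\Phi(1)=0$.

*Step 4.* Put $w(t)=\bar H(t)^{k-1}/t$ for $0<t<\tau$, and $w(t)=0$ for $t\ge\tau$. By Step 3 and (9),

$$0=\Phi(1)-\lambda\Psi(1)=\int w\,\Gamma\,d\Gamma.$$

This integral converges absolutely, since $|\Gamma(t)|\le(B+\lambda)t$ and $\omega$ is finite.

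The function $w$ is right-continuous, strictly decreasing on $(0,\tau)$, and vanishes at infinity. So $w(t)=\mu(t,\infty)$ for a positive measure $\mu$ that charges every subinterval of $(0,\tau)$. The function $\Gamma$ is continuous and locally of bounded variation, with $\Gamma(0)=0$. By Fubini's theorem,

$$0=\int\Big(\int_0^v\Gamma\,d\Gamma\Big)\mu(dv)=\frac12\int\Gamma(v)^2\,\mu(dv).$$

Hence $\Gamma=0$ on $(0,\tau)$. That is, $H_1=\lambda Q$, which is $H_0$. ∎

### Proof of Theorem 2.2

For a function $U$ and a measure $\sigma$ on $(0,\infty)$, write

$$\widehat U(z)=\int_0^\infty x^{-z-1}U(x)\,dx,\qquad\sigma[z]=\int t^z\,\sigma(dt).$$

**Lemma A.1.** *Let $j\ge1$ be an integer. Let $U$ and $U^0$ be bounded, non-negative, non-decreasing functions that are $O(x^j)$ at zero. Suppose that $U^0(x)=\sum_{p\ge j}\alpha_px^p$ for all $x\ge0$, with every $\alpha_p\neq0$.*

*Call a pair $(\sigma,\sigma^0)$ of finite measures admissible if $\sigma^0$ is nonzero, has all moments, and*

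$$\int U(at)\,\sigma(dt)=\int U^0(at)\,\sigma^0(dt)\quad\text{for all sufficiently small }a>0.$$

*a) For an admissible pair, $\sigma[z]<\infty$ for $0\le z<j$, and*

$$(j-z)\,\widehat U(z)\,\sigma[z]\to\alpha_j\sigma^0[j]>0\qquad\text{as }z\uparrow j.$$

*b) Let $(\sigma_1,\sigma_1^0)$ and $(\sigma_2,\sigma_2^0)$ be admissible, and let $p\ge j$ be an integer. If $\sigma_1[z]$ and $\sigma_2[z]$ are finite for $0\le z<p$, then*

$$\sigma_1[z]/\sigma_2[z]\to\sigma_1^0[p]/\sigma_2^0[p]\qquad\text{as }z\uparrow p.$$

*Proof.* Admissibility implies that $U$ and $\sigma$ are nonzero, so $0<\widehat U(z)<\infty$ for $0<z<j$. Multiply each of the two integrals in the definition by $a^{-z-1}$ and integrate over $a>0$. Their difference is bounded and vanishes near $a=0$. Hence

$$\widehat U(z)\,\sigma[z]=\widehat{U^0}(z)\,\sigma^0[z]+\epsilon(z)=:D(z),\qquad0<z<j,$$

where $\epsilon$ is analytic for $\operatorname{Re}z>0$.

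Splitting its integral at $x=1$ shows that $\widehat{U^0}(z)$ equals $\sum_p\alpha_p/(p-z)$ plus a function analytic for $\operatorname{Re}z>0$. So $D$ is meromorphic in this half-plane, and $(p-z)D(z)\to\alpha_p\sigma^0[p]\ne0$ at each integer $p\ge j$. This proves a).

For b), we have $\sigma_1[z]D_2(z)=\sigma_2[z]D_1(z)$ on $(0,j)$. By analytic continuation this holds in the strip $0<\operatorname{Re}z<p$. Multiply by $p-z$ and let $z\uparrow p$. ∎

We turn to the theorem. Put $\bar F=1-F$. On $y_1<\dots<y_{i+2}$, the law of $(Y_1,\dots,Y_{i+2})$ is a constant, independent of $F$, times

$$\prod_{l=1}^{i+1}\bar F(y_l)^{R_l}\,dF(y_l)\cdot\bar F(y_{i+2})^{\gamma_{i+2}-1}\,dF(y_{i+2}).$$

So the law of $(Y_i,Y_{i+1},Y_{i+2})$ is such a constant times $dU_1(x)\,dU_2(y)\,dU_3(t)$ on $x<y<t$, where

$$U_1(x)=\int_{y_1<\dots<y_i\le x}\prod_{l=1}^i\bar F(y_l)^{R_l}\,dF(y_l),\qquad U_2=1-\bar F^{R_{i+1}+1},\qquad U_3=1-\bar F^{\gamma_{i+2}}.$$

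A superscript $0$ will refer to the standard exponential law. We have

$$U_1^0(x)=x^i\int_{0<u_1<\dots<u_i<1}\exp\Big(-x\sum_l(R_l+1)u_l\Big)\,du.$$

Hence $U_1^0$ satisfies the condition of the lemma with $j=i$. So does $U_2^0$, with $j=1$. Put $M(z)=\int t^z\,dU_3(t)$.

*Step 1: first bounds.* The function $\int_0^yU_1\,dU_2$ lies between two positive multiples of $F(y)^{i+1}$. Comparing $P(Y_{i+1}\le bY_{i+2})$ under $F$ and under the exponential law therefore gives

$$\int F(bt)^{i+1}\,dU_3(t)\le Cb^{i+1},\qquad0<b<1.$$

Restricting the integral to $t>t_0$, where $U_3(t_0)<1$, gives $F(x)\le Cx$. Restricting it to $t>x_0/b$, where $F(x_0)>0$, gives $1-U_3(t)=O(t^{-i-1})$. Thus $U_1(x)=O(x^i)$, $U_2(x)=O(x)$ and $M(i)<\infty$.

*Step 2: an identity for each finite moment.* For $0<b<1$ put

$$\sigma_b(dt)=\big(U_2(t)-U_2(bt)\big)\,dU_3(t).$$

For $a\le b$, the probability $P(Y_i\le aY_{i+2},\ Y_{i+1}>bY_{i+2})$ is a fixed multiple of $\int U_1(at)\,\sigma_b(dt)$. So $(\sigma_b,\sigma_b^0)$ is admissible for $(U_1,U_1^0)$.

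Let $p\ge i$ be an integer with $M(p)<\infty$. By part b) of the lemma, $\sigma_b[p]=\eta_p\sigma_b^0[p]$ for some $\eta_p>0$ that does not depend on $b$. Subtracting this identity from its limit as $b\downarrow0$ gives

$$\int U_2(bt)\,t^p\,dU_3(t)=\eta_p\int U_2^0(bt)\,t^p\,dU_3^0(t),\qquad0<b<1.\tag{13}$$

Thus $(t^p\,dU_3,\ \eta_pt^p\,dU_3^0)$ is admissible for $(U_2,U_2^0)$.

*Step 3: all moments are finite.* Since $\sigma_{1/2}[i]\le M(i)<\infty$, part a) shows that $(1-s)\widehat U_1(i-1+s)$ has a positive limit as $s\uparrow1$. Moreover,

$$U_1(x)\le F(x)^i\le Cx^{i-1}U_2(x),$$

so $\widehat U_1(i-1+s)\le C\widehat U_2(s)$. Hence $(1-s)\widehat U_2(s)$ stays away from zero as $s\uparrow1$.

By (13) with $p=i$ and part a), $(1-s)\widehat U_2(s)M(i+s)$ has a finite limit. Therefore $M(i+1)<\infty$.

Now suppose that $M(p)<\infty$ for some integer $p\ge i$. By (13) and part a), $M(p+s)<\infty$ for $0\le s<1$. By part b), $M(p+s)/M(i+s)$ has a finite limit as $s\uparrow1$. Hence $M(p+1)<\infty$, and by induction all moments are finite.

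*Step 4: identification.* Put $\rho_p=M(p)/M^0(p)$. Apply part b) to the pairs (13) with indices $p$ and $i$, at the integers $1$ and $2$. This gives

$$\frac{\rho_{p+1}}{\rho_{i+1}}=\frac{\eta_p}{\eta_i}=\frac{\rho_{p+2}}{\rho_{i+2}},\qquad p\ge i.$$

Consequently $\rho_p=c\,\theta^p$ for all $p\ge i+1$, with some $c,\theta>0$. After rescaling the lifetimes we may assume that $\theta=1$.

The measures $t^{i+1}\,dU_3$ and $c\,t^{i+1}\,dU_3^0$ then have the same moments. The second is a multiple of a gamma law, which is determined by its moments. So $U_3=c\,U_3^0$, and comparing total masses gives $c=1$. Hence $\bar F(t)=e^{-t}$. ∎

### Proof of Theorem 3.1

Let $m=EU_N$, so that $m(a,b,e)=m_e(a,b)$ with $n=3$. Since $|h|\le1$, we may apply the Hoeffding decomposition at each $(a,b,e)$ and integrate the resulting bounds. This gives

$$E\Big\|U_N-m-\frac3N\sum_i\big(h_1(O_i)-m\big)\Big\|^2=O(N^{-2}),\qquad E\|\hat h_i-h_1(O_i)\|^2=O(N^{-1}).\tag{14}$$

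Under $H_0$ we have $m=0$. By the central limit theorem in $\mathbb H$, $\sqrt N\,U_N$ converges in law to a centered Gaussian element $\eta$ with the covariance of $3h_1(O_1)$. The Karhunen–Loève expansion of $\eta$ gives the stated limit.

We check that $\eta$ is not degenerate. For $e=0$ and $a\downarrow0$ we have $g_0(a)\to1$. So at an uncensored observation $o=(x,1)$, the function $3h_1(o)$ converges boundedly to

$$\bar H(x/b)-bH_1(x/b)+H_1(bx)-b\bar H(bx).$$

This expression tends to $1-b\ne0$ as $x\downarrow0$. Under $H_0$, uncensored observations fall in every neighbourhood of zero with positive probability. Hence $E\|h_1(O_1)\|^2>0$, and the limiting distribution function is continuous and strictly increasing on $(0,\infty)$.

By (14), the bootstrap sum differs from $3N^{-1/2}\sum_i\varepsilon_ih_1(O_i)$ by a term whose second moment is $O(N^{-1})$. Given the data, the latter sum is Gaussian with covariance $9N^{-1}\sum_ih_1(O_i)\otimes h_1(O_i)$. By the strong law of large numbers, this operator converges in trace norm to the covariance of $\eta$. So the bootstrap quantile converges in probability to that of $\|\eta\|^2$, and the rejection probability tends to $\alpha$.

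If $H_0$ fails, Theorem 2.1 gives $\|m\|>0$, so $M_N\to\infty$ in probability. The conditional mean of $M_N^*$ is bounded by a constant. By Markov's inequality the critical value is bounded, and the rejection probability tends to one. ∎

### Proof of Theorem 3.2

a) Condition on $(b_j,\Delta_j,\Delta_jV_j)$ for $j=1,\dots,N$. By statement 3 of Theorem 2.1, the $W_j$ with $\Delta_j=1$ are then independent Bernoulli$(\pi(b_j))$ variables. Thus $D_N$ and $D_N^*$ have the same conditional law, which proves the claim.

b) The summands of $D_N$ are scale-free and hence i.i.d. Each is a fixed bounded variable times the indicator of a rectangle in $(V_j,b_j)$. The Glivenko–Cantelli theorem for rectangles gives, almost surely,

$$D_N\to\sup_{a,\beta,e}\Big|\int_0^\beta\frac{m_e(a,b)}{b+k}\,db\Big|.$$

If this limit were zero, statement 4 of Theorem 2.1 would hold, and hence so would $H_0$. The limit is therefore positive.

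The summands of $D_N^*$ are also i.i.d. and have mean zero, so the same theorem gives $D_N^*\to0$. Hence $Ep_N=P(D_N^*\ge D_N)\to0$. ∎
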